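# The High-SNR Reliability Function of Fourier-Curve Constellations with Tangent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best error exponent of block codes on the Fourier curve with tangent-space artificial noise. The number of harmonics $k$ and the noise fraction are fixed, the channel noise level $\sigma$ tends to zero, and the rate is $r\log(1/\sigma)$. For $1/3<r<1$, or $0<r<1$ when $k=1$, we determine the exponent up to an additive $o(1)$. The converse covers every constellation on the curve, every code and every decoder, and sufficiently dense uniform constellations attain it under matched decoding. In particular, Gallager's expurgated bound is asymptotically tight on an interval of rates well below the critical rate. For $k\ge2$ and $0<r<1/3$, the exponent grows as $\sigma^{6r-2}$. We express its leading constant through the asymptotic packing density of $\ell_6$ balls, which we do not evaluate.

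## I. Introduction

In white Gaussian noise, a code operating at a fixed fraction of capacity can have an error exponent that grows as a power of the signal-to-noise ratio. Tangent noise spreads each symbol along a line, and neighboring tangent lines of a curve almost cross. Near a crossing, even a receiver that knows every covariance cannot tell the two symbols apart. Han, Chen, Sun, Poor and Schotten [1] introduced this model and computed the matched error probability for tangent-orthogonal pairs. Their matched codebook-level lower bound uses one antipodal competitor, and they leave outer codes aside. We ask how small the error probability can be when the constellation, the outer code and the decoder are all optimized.

The symbols lie on the Fourier curve
$$
\mathbf x(\theta)=k^{-1/2}(\cos\theta,\sin\theta,\ldots,\cos k\theta,\sin k\theta)\in\mathbb R^{2k}. \tag{1}
$$
Fix $k$ and the noise fraction $\beta\in(0,1)$, and put $L=\log(1/\sigma)$. Capacity is asymptotic to $L$ as $\sigma\to0$. For fixed $r\in(1/3,1)$, or $r\in(0,1)$ when $k=1$, we prove that the reliability function satisfies
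$$
E(rL)=(1-r)L-\log(c_0L)-\psi(r)+o(1), \tag{2}
$$
with explicit $c_0$ and $\psi$. For $k\ge2$, the three branches of $\psi$ correspond to the expurgated bound on $(1/3,2/3)$, the straight line on $[2/3,17/24]$, and the sphere-packing bound on $(17/24,1)$.

The closest coded study [2] gives LDPC simulations and bit-metric achievable rates. We know of no earlier analysis of this channel's reliability function. The classical bounds [3], [4] agree above the critical rate but generally leave a gap below it. For the binary symmetric and Gaussian channels, distance-distribution converses narrow that gap and prove tightness on intervals of the straight-line segment [5]–[8]. We borrow their strategy of finding many neighbors and limiting the overlap of the error events, in particular Burnashev's use of a Johnson-type bound [7]. The rate scaling follows [9]. Our main step is to sample neighbors from boxes whose sides have random orders of magnitude, and to control overlaps through the two-peak shape of the tangent-noise likelihood. At high SNR, this reaches the expurgated branch.

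We establish: (i) overlap estimates for arbitrary pairs (Proposition 1); (ii) the two-peak likelihood geometry (Proposition 2); (iii) the expansion (2) (Theorem 1); and (iv) a reduction to $\ell_6$-ball packing for $k\ge2$ and $0<r<1/3$ (Theorem 2).

## II. Model and reliability function

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $\mu$. Angle differences are taken in $[-\pi,\pi]$. Write $\hat{\mathbf t}(\theta)$ for the unit tangent of (1), and set $\bar{\mathbf x}=\sqrt{1-\beta}\,\mathbf x$. Input $\theta$ produces
$$
\mathbf Y=\bar{\mathbf x}(\theta)+\sqrt\beta\,\xi\,\hat{\mathbf t}(\theta)+\mathbf N,\qquad \xi\sim\mathcal N(0,1),\quad \mathbf N\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_{2k}), \tag{3}
$$
where all noise variables are independent, also across channel uses.

Since $\mathbf x\perp\hat{\mathbf t}$, every output decomposes as $\mathbf y=\bar{\mathbf x}(\theta)+U_\theta\hat{\mathbf t}(\theta)+\sigma\mathbf G_\theta$, with $U_\theta=\mathbf y^\top\hat{\mathbf t}(\theta)$ and $\mathbf G_\theta\perp\hat{\mathbf t}(\theta)$. The channel density is
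$$
W_\theta(\mathbf y)\propto e^{-\Lambda_\theta(\mathbf y)/2},\qquad \Lambda_\theta(\mathbf y)=\frac{U_\theta^2}{\beta+\sigma^2}+\|\mathbf G_\theta\|^2, \tag{4}
$$
with normalization independent of $\theta$. Thus $\Lambda_\theta$ is the matched metric of [1]. Rotations and reflections of $\mathbb T$ act on these densities through orthogonal maps of $\mathbb R^{2k}$.

A code is a list of $M$ equiprobable words in $\mathbb T^n$. Let $P^*(n,M)$ be the infimum of the error probability $P_e$ over all codes and decoders. The reliability function is
$$
E(R)=\limsup_{n\to\infty}-\frac1n\log P^*(n,\lceil e^{nR}\rceil). \tag{5}
$$

Logarithms are natural and $R=rL$. We let $n\to\infty$ first and then $\sigma\to0$. The symbol $o(1)$ refers to the second limit, and $\sigma$ is always assumed sufficiently small. Positive constants $c,C$ may change between occurrences but do not depend on $\sigma$, $n$ or the angles. With $\nu_j=\sum_{m=1}^km^j$, define
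$$
c_0=\frac2\pi\sqrt{\frac{\nu_2}{\beta\nu_4}},\qquad b_k=\frac{(1-\beta)(\nu_6-\nu_4^2/\nu_2)}{1152\,k},\qquad \tau=\begin{cases}0,&k=1,\\1/3,&k\ge2.\end{cases}
$$

## III. Pairwise overlaps and likelihood geometry

Consider $\theta$ and $\theta'=\theta+\delta$, with tangents $\hat{\mathbf t},\hat{\mathbf t}'$, correlation $\gamma=\hat{\mathbf t}^\top\hat{\mathbf t}'$ and chord $\mathbf d=\mathbf x(\theta')-\mathbf x(\theta)$. Smoothness and the first harmonic give $\|\mathbf d\|\asymp\|\hat{\mathbf t}-\hat{\mathbf t}'\|\asymp|\delta|$. Let $d_\parallel$ and $d_\perp$ be the lengths of the components of $\mathbf d$ along and orthogonal to $\hat{\mathbf t}+\hat{\mathbf t}'$. Define the Bhattacharyya coefficient and the overlap density by
$$
B(\delta)=\int\sqrt{W_\theta W_{\theta'}}\,d\mathbf y,\qquad \Pi_{\theta,\theta'}=\frac{\sqrt{W_\theta W_{\theta'}}}{B(\delta)}.
$$

**Proposition 1 (Overlap of an arbitrary pair).** *One has $B=e^{-\ell-J}$, where*
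$$
\ell=\frac12\log\left(1+\frac{\beta^2(1-\gamma^2)}{4\sigma^2(\beta+\sigma^2)}\right),\qquad J=\frac{1-\beta}{8}\left(\frac{d_\parallel^2}{\sigma^2+\beta(1+\gamma)/2}+\frac{d_\perp^2}{\sigma^2}\right). \tag{6}
$$
*Moreover,*
$$
\Lambda_\theta+\Lambda_{\theta'}\ge4J\ \text{ everywhere},\qquad \Lambda_\theta+\Lambda_{\theta'}\sim4J+2\chi^2_{2k}\ \text{ under }\Pi_{\theta,\theta'}. \tag{7}
$$
*If $k\ge2$, then $1+\gamma\ge c$ and*
$$
J\ge c\delta^6/\sigma^2,\qquad J=(1+O(\delta^2))\,b_k\delta^6/\sigma^2+O(\delta^2). \tag{8}
$$

*Proof.* Rotate so that $\theta=-\eta$ and $\theta'=\eta=\delta/2$. Then $\mathbf d$ and $\hat{\mathbf t}+\hat{\mathbf t}'$ occupy only the sine coordinates of (1), while $\hat{\mathbf t}-\hat{\mathbf t}'$ occupies only the cosine coordinates. In particular, $\mathbf d\perp\hat{\mathbf t}-\hat{\mathbf t}'$.

The average $\bar\Sigma$ of the two covariances $\Sigma,\Sigma'$ has eigenvalues $\sigma^2+\beta(1\pm\gamma)/2$ along $\hat{\mathbf t}\pm\hat{\mathbf t}'$, and $\sigma^2$ elsewhere. The Gaussian formula [10]
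$$
-\log B=\tfrac12\log(\det\bar\Sigma/\det\Sigma)+\tfrac18(1-\beta)\,\mathbf d^\top\bar\Sigma^{-1}\mathbf d
$$
gives (6). Completing the square shows that $\Lambda_\theta+\Lambda_{\theta'}$ has minimum $4J$, and that $\Pi_{\theta,\theta'}$ is Gaussian with precision matrix $(\Sigma^{-1}+\Sigma'^{-1})/2$. This proves (7).

Let $k\ge2$. In the sine coordinates, $\mathbf d=2k^{-1/2}(\sin m\eta)_m$ and $\hat{\mathbf t}+\hat{\mathbf t}'=2\nu_2^{-1/2}(m\cos m\eta)_m$. The second vector never vanishes, so $1+\gamma\ge c$. The minor
$$
2\sin\eta\cos2\eta-\sin2\eta\cos\eta=-2\sin^3\eta
$$
gives $d_\perp\ge c|\delta|^3$. Finally, projecting $\sin m\eta-m\eta\cos m\eta=m^3\eta^3/3+O(\eta^5)$ orthogonally to $(m\cos m\eta)_m$ yields
$$
d_\perp^2=\frac{\nu_6-\nu_4^2/\nu_2}{144k}\,\delta^6(1+O(\delta^2)).
$$
This proves (8). ∎

We record three consequences, valid for every $k$. Note that $1-\gamma^2=(\nu_4/\nu_2)\delta^2+O(\delta^4)$, and that $d_\perp=0$ when $k=1$ and $|\delta|<\pi$. First,
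$$
\ell\le\log^+(|\delta|/\sigma)+C\ \text{ for all }\delta,\qquad J\le C\ \text{ for }|\delta|\le\sigma^\tau. \tag{9}
$$
Second, for fixed $s_0>\tau$ and uniformly in $|\delta|\le\sigma^{s_0}$,
$$
B(\delta)=(1+o(1))\left(1+\frac{\delta^2}{(\pi c_0\sigma)^2}\right)^{-1/2}. \tag{10}
$$
Third, for all $\delta$,
$$
e^{-\ell-J/2}\le\frac{C\sigma}{\sigma+|\delta|}\,e^{-c(\delta/\sigma^\tau)^6}. \tag{11}
$$
Only the case $k=1$, $|\delta|\ge\pi/2$ of (11) needs comment. With $z=\sigma+\pi-|\delta|$, formula (6) gives $e^{-\ell}\le C\sigma/z$ and $J\ge c/z^2$, so the left side is $O(\sigma)$.

For words $\boldsymbol\theta,\boldsymbol\theta'\in\mathbb T^n$, the symbols $W$, $B$ and $\Pi$ denote products over coordinates.

**Corollary 1 (Separated subcode).** *A code with error probability $P_e$ has a subcode of at least half its size, with error probability at most $2P_e$, in which any two words satisfy*
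$$
-\log B(\boldsymbol\theta,\boldsymbol\theta')\ge-\log P_e-O_\sigma(\sqrt n). \tag{12}
$$

*Proof.* Keep the words whose conditional error probability is at most $2P_e$. Any two satisfy $\int\min(W_{\boldsymbol\theta},W_{\boldsymbol\theta'})\le4P_e$. Under $\Pi_{\boldsymbol\theta,\boldsymbol\theta'}$, the variable $X=\log(W_{\boldsymbol\theta}/W_{\boldsymbol\theta'})$ has variance $O_\sigma(n)$, and it has mean zero by reflection symmetry. Chebyshev's inequality gives
$$
\int\min(W_{\boldsymbol\theta},W_{\boldsymbol\theta'})=B\,\mathbb E e^{-|X|/2}\ge Be^{-O_\sigma(\sqrt n)}.\qquad∎
$$

Define the set of plausible inputs and the depth of an output by
$$
A(\mathbf y)=\{\theta:\Lambda_\theta(\mathbf y)\le L^2\},\qquad u(\mathbf y)=\max\{\sigma,\ \|\mathbf y\|^2-(1-\beta)\}^{1/2}.
$$

**Proposition 2 (Two-peak geometry).**

*(i) The set $A(\mathbf y)$ has diameter at most $CLu$. It is a union of two sets, each of diameter at most $CL\sigma/u$. If $k\ge2$ and $u\ge L^2\sigma^{1/3}$, one such set suffices.*

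*(ii) Let $|\delta|\le\sigma^\tau$, and define $s$ by $\sigma^s=\max(|\delta|,\sigma)$. If $\mathbf Y\sim\Pi_{\theta,\theta+\delta}$, then with probability $1-O(1/L)$,*
$$
\theta\in A(\mathbf Y)\quad\text{and}\quad u(\mathbf Y)\ge L^{-2}\sigma^{\min(s,1-s)}.
$$

*Proof.* Suppose that $\Lambda_\theta,\Lambda_{\theta'}\le H^2$ with $H\ge1$. Then $\|\mathbf y\|\le CH$ and
$$
\sqrt{1-\beta}\,\mathbf d=U_\theta\hat{\mathbf t}-U_{\theta'}\hat{\mathbf t}'+\sigma(\mathbf G_\theta-\mathbf G_{\theta'}).
$$
Taking norms, taking the inner product with $\hat{\mathbf t}-\hat{\mathbf t}'$, and using $U_\theta-U_{\theta'}=\mathbf y^\top(\hat{\mathbf t}-\hat{\mathbf t}')$ give, respectively,
$$
|\delta|\le C(|U_\theta|+|U_{\theta'}|+\sigma H),\qquad |\delta|\,|U_\theta+U_{\theta'}|\le C\sigma H,\qquad |U_\theta-U_{\theta'}|\le CH|\delta|. \tag{13}
$$

(i) Take $H=L$. Expanding $\|\mathbf y\|^2$ shows that $|U_\theta^2-u^2|\le3\sigma L$ on $A(\mathbf y)$. Hence $|U_\theta|\le2\sqrt L\,u$, and (13) gives the overall diameter bound.

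If $u^2\le6\sigma L$, then (13) bounds the diameter by $C\sqrt{\sigma L}\le CL\sigma/u$. Otherwise $|U_\theta|\ge u/\sqrt2$ throughout $A(\mathbf y)$. Split this set by the sign of $U_\theta$. The second inequality in (13) bounds the diameter of each part.

If both signs occur, at separation $\delta$, the third inequality gives $u\le CL|\delta|$. For $k\ge2$, (7) and (8) give $|\delta|\le C(\sigma L)^{1/3}$. Thus $u<L^2\sigma^{1/3}$.

(ii) By (7) and (9), both inputs lie in $A(\mathbf Y)$ with probability $1-O(L^{-2})$. If $s\le1/2$, the claim follows from $\sigma^s=|\delta|\le CLu$.

Let $s>1/2$. The variance of the Gaussian variable $U_\theta$ is at least the reciprocal of
$$
\tfrac12\hat{\mathbf t}^\top(\Sigma^{-1}+\Sigma'^{-1})\hat{\mathbf t}\le C(1+\delta^2/\sigma^2)\le C\sigma^{2s-2}.
$$
Hence $|U_\theta|\ge\sigma^{1-s}/L$ with probability $1-O(1/L)$. Now use $u\ge|U_\theta|/(2\sqrt L)$. ∎

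## IV. Block codes and error-exponent analysis

By (10), each logarithmic scale of separations between $\sigma$ and $\sigma^\tau$ contributes equally to $\int B\,d\mu$. The constant term in (2) is an entropy on these scales.

Write $s^\vee=\max(s,1-s)$, and let $h(g)$ be the differential entropy of a density $g$ on $[\tau,1]$. For $\tau<r<1$, define
$$
\psi(r)=\max\{h(g):\ \mathbb E S\le r\le\mathbb E S^\vee,\ S\sim g\}. \tag{14}
$$
Let $r_x$ and $r_c$ be the values of $\mathbb ES$ and $\mathbb ES^\vee$ for uniform $S$. They are $1/2$ and $3/4$ for $k=1$, and $2/3$ and $17/24$ for $k\ge2$. Gibbs' inequality gives the maximizers below, with $\lambda>0$ fixed by the stated moment.

| Range | Maximizing density | $\psi(r)$ |
|---|---|---|
| $\tau<r<r_x$ | $\propto e^{-\lambda s}$, with $\mathbb ES=r$ | $\log\int_\tau^1e^{\lambda(r-s)}ds$ |
| $r_x\le r\le r_c$ | uniform | $\log(1-\tau)$ |
| $r_c<r<1$ | $\propto e^{\lambda s^\vee}$, with $\mathbb ES^\vee=r$ | $\log\int_\tau^1e^{\lambda(s^\vee-r)}ds$ |

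**Theorem 1 (Reliability up to a vanishing term).** *Fix $k\ge1$, $\beta\in(0,1)$ and $r\in(\tau,1)$. As $\sigma\to0$,*
$$
E(rL)=E_*(r)+o(1),\qquad E_*(r):=(1-r)L-\log(c_0L)-\psi(r). \tag{15}
$$
*Matched decoding attains this expansion on uniform even constellations whose size is sufficiently large in terms of $\sigma$.*

The theorem combines Propositions 3–5.

### A. Achievability on uniform constellations

**Proposition 3.** *For $\tau<r<1$, sufficiently dense uniform even constellations support codes with matched exponent at least $E_*(r)-o(1)$.*

*Proof.* Gallager's bounds [3, Chs. 5 and 7] give the achievable exponents
$$
-\rho\log\int B^{1/\rho}d\mu-\rho R,\qquad\rho\ge1, \tag{16}
$$
$$
-\log\int\Big(\int W_\theta(\mathbf y)^{1/(1+\rho)}d\mu(\theta)\Big)^{1+\rho}d\mathbf y-\rho R,\qquad0\le\rho\le1. \tag{17}
$$
For fixed $\sigma$, dominated convergence shows that these are the limits of the corresponding bounds for uniform even constellations.

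Let $F_\sigma$ be even and uniformly bounded, with $F_\sigma(\sigma^s)\to F(s)$ for $\tau<s<1$. For fixed $K\ge0$,
$$
\int Be^{KJ/L}F_\sigma\,d\mu=c_0\sigma L\left(\int_\tau^1F(s)\,ds+o(1)\right). \tag{18}
$$
Indeed, by (11), the angles outside $\sigma\le|\delta|\le\sigma^\tau$ contribute $O(\sigma)$. Inside that range, substitute $|\delta|=\sigma^s$, so that $d\mu$ becomes $L|\delta|\,ds/\pi$. Then (9)–(11) and dominated convergence give (18).

*Case $r\le r_c$.* Take $1/\rho=1-\lambda/L$, with $\lambda=0$ if $r\ge r_x$. Then $B^{1/\rho}=Be^{\lambda J/L}e^{\lambda\ell/L}$ and $\ell(\sigma^s)/L\to1-s$. By (18), expression (16) equals
$$
\rho\left[(1-r)L-\log(c_0L)-\log\int_\tau^1e^{\lambda(1-s)}ds+o(1)\right]=E_*(r)+o(1).
$$

*Case $r>r_c$.* Take $\rho=1-\lambda/L$, and define the $\mu$-density $p_{\mathbf y}(\theta)=\sqrt{W_\theta(\mathbf y)}\big/\int\sqrt{W_\eta(\mathbf y)}\,d\mu(\eta)$. Jensen's inequality gives
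$$
\Big(\int p_{\mathbf y}^{2/(1+\rho)}d\mu\Big)^{1+\rho}\le\int p_{\mathbf y}^{2-\rho}d\mu.
$$
By rotational symmetry, the outer integral in (17) is therefore at most
$$
\int B(\delta)\,\mathbb E_{\Pi_{0,\delta}}\big[p_{\mathbf Y}(0)^{\lambda/L}\big]\,d\mu(\delta). \tag{19}
$$

Put $H^2=1+\Lambda_0+\Lambda_\delta$, $\bar\delta=\max(|\delta|,\sigma)$ and $w=\min(\bar\delta,\sigma/\bar\delta)$. From (13) and $|U_0|\le CH$ we obtain $|U_0|\le CH(\bar\delta+\sigma/\bar\delta)$. Thus $w|U_0|\le CH\sigma$, and also $w^2\le\sigma$. For $|\eta|\le w$, Taylor's theorem gives
$$
\sigma\|\mathbf G_\eta\|\le C(\eta^2+|U_0||\eta|)+\sigma H\le C\sigma H.
$$
Since $|U_\eta|\le CH$, it follows that $\Lambda_\eta\le CH^2$ on this arc. Hence $p_{\mathbf y}(0)\le(\pi/w)e^{CH^2}$.

By (7), the expectation in (19) is at most $(1+o(1))e^{KJ/L}w^{-\lambda/L}$ for a constant $K$. Here $w\ge\sigma/\pi$, and $w=\sigma^{s^\vee}$ at $\delta=\sigma^s$. By (18), expression (19) is at most $(1+o(1))c_0\sigma L\int_\tau^1e^{\lambda s^\vee}ds$. Substitution into (17) completes the proof. ∎

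### B. Converse in the expurgated range

Call a density *regular* if it is supported on a compact subinterval of $(\tau,1)$ and is bounded above and away from zero there.

**Proposition 4.** *For $\tau<r<r_x$, one has $E(rL)\le E_*(r)+o(1)$.*

*Proof.* Let $\varphi(s)=1/2$ for $s\le1-\tau$, and $\varphi(s)=1-s$ otherwise. The maximizer $g_*$ in (14) is strictly decreasing, so
$$
1-r-\mathbb E_{g_*}\varphi(S)=\int_\tau^{1-\tau}(\tfrac12-s)g_*(s)\,ds>0.
$$
Fix $\varepsilon>0$. Increasing $\lambda$ slightly and then truncating gives a regular density $g$ with
$$
h(g)\ge\psi(r)-\varepsilon,\qquad\mathbb ES<r,\qquad\mathbb E\varphi(S)<1-r.
$$
Choose $a$ and an integer $N$ such that $\mathbb E\varphi(S)<a<(1-1/N)(1-r)$.

We may assume $E(R)>(1-r)L-2\log L$, since otherwise the claim holds. Take a sequence of codes attaining (5), and replace them by the subcodes of Corollary 1. For large $n$, they have $M\ge e^{nR}/2$ words, any two of which satisfy
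$$
-\log B(\boldsymbol\theta,\boldsymbol\theta')\ge n\big((1-r)L-2\log L\big). \tag{20}
$$

*Step 1: a bound on the number of plausible codewords.* By (9), choose a constant $K$ with $K\ge4J(\delta)+4k+1$ for all $|\delta|\le\sigma^\tau$. For an output block $\mathbf y^n$, let $\mathcal L(\mathbf y^n)$ be the set of codewords with $\sum_i\Lambda_{\theta_i}(\mathbf y_i)\le Kn$. Define
$$
\Phi(\mathbf y)=\begin{cases}\log^+(1/u(\mathbf y)),&k\ge2\text{ and }u(\mathbf y)\ge L^2\sigma^{1/3},\\L/2,&\text{otherwise},\end{cases}
$$
so that $0\le\Phi\le L/2$. We claim that
$$
\sum_i\Phi(\mathbf y_i)\le anL\quad\Longrightarrow\quad|\mathcal L(\mathbf y^n)|<N. \tag{21}
$$

We use Plotkin's averaging argument. Suppose the list contains $N$ words, and sum $-\log B=\sum_i(\ell+J)$ over their ordered pairs.

By (7), the $J$ terms total at most $N^2Kn/2$. At most $NKn/L^2$ of the $Nn$ symbols lie outside their sets $A(\mathbf y_i)$. Since $\ell\le L+C$, the $\ell$ terms involving those symbols total $O(N^2n/L)$.

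Consider the remaining symbols in coordinate $i$. By Proposition 2(i) and (9), pairs in the same part of $A(\mathbf y_i)$ have $\ell\le\ell_0$, and pairs in different parts have $\ell\le\ell_1$, where
$$
\ell_0=\log(CL/u),\qquad\ell_1=\log(CLu/\sigma).
$$
When $A(\mathbf y_i)$ is nonempty, $\sqrt\sigma\le u=O(L)$, so $0\le\ell_0\le\ell_1$ for large $C$. At most $N^2/2$ ordered pairs lie in different parts. The coordinate therefore contributes at most
$$
N^2(\ell_0+\ell_1)/2=N^2\big(L/2+\log(CL)\big),
$$
and at most $N^2\ell_0$ if one part suffices. In both cases the contribution is at most $N^2(\Phi(\mathbf y_i)+\log(CL))$.

Comparison with (20) yields
$$
N(N-1)\big((1-r)L-2\log L\big)\le N^2\big(aL+O(\log L)\big).
$$
This contradicts the choice of $N$ and proves (21).

*Step 2: a random pair of neighbors.* Draw $S_1,\ldots,S_n$ independently from $g$. Consider boxes in $\mathbb T^n$ with side lengths $w_i=\sigma^{S_i}$ and measure $v=\prod_i(w_i/2\pi)$. Independently choose a uniform codeword $\boldsymbol\theta$, and then a uniform point $\mathbf Z$ in the box centered at it. Finally, choose $\boldsymbol\theta'$ uniformly among the $M_{\mathbf Z}$ codewords in the box centered at $\mathbf Z$. The differences $\delta_i=\theta_i'-\theta_i$ satisfy $|\delta_i|\le w_i$.

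Given the sides, $\mathbf Z$ has density $M_{\mathbf Z}/(Mv)$ with respect to $\mu^n$. Hence $\Pr(M_{\mathbf Z}<Mv/n)\le1/n$. By the law of large numbers, the event
$$
\mathcal G=\Big\{M_{\mathbf Z}\ge Mv/n,\quad\prod_ig(S_i)\le e^{-n(h(g)-\varepsilon)}\Big\}
$$
has probability tending to one. Since $(r-\mathbb ES)L>\log2\pi$, the quantity $Mv$ is exponentially large with probability tending to one. Consequently $\Pr(\boldsymbol\theta'=\boldsymbol\theta)\to0$.

Integrating $\mathbf Z$ over the intersection of the two boxes shows that, for each specified pair,
$$
\Pr(\boldsymbol\theta,\boldsymbol\theta',\mathcal G)\le\frac n{M^2}e^{-n(h(g)-\varepsilon)}\prod_if(\delta_i),\qquad f(\delta)=2\pi\int_{\operatorname{supp}g}\frac{(\sigma^s-|\delta|)_+}{\sigma^{2s}}\,ds.
$$
Write $\operatorname{supp}g=[s_0,s_1]$. Then $f$ vanishes for $|\delta|>\sigma^{s_0}$. Substituting $w=\sigma^s$ gives the two bounds
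$$
f(\delta)\le\frac{2\pi}L\int_{|\delta|}^\infty\frac{w-|\delta|}{w^3}\,dw=\frac\pi{L|\delta|},\qquad f(\delta)\le\frac{2\pi}{L\sigma^{s_1}}.
$$
Since $\sigma=o(\sigma^{s_1})$, estimate (10) implies $f\le e^\varepsilon B/(c_0\sigma L)$ everywhere. Therefore
$$
\Pr(\boldsymbol\theta,\boldsymbol\theta',\mathcal G)\le\frac{\kappa_n}{M^2}B(\boldsymbol\theta,\boldsymbol\theta'),\qquad\kappa_n=n\left(\frac{e^{3\varepsilon-\psi(r)}}{c_0\sigma L}\right)^n. \tag{22}
$$

*Step 3: conversion into decoding errors.* Draw $\mathbf Y^n$ from $\Pi_{\boldsymbol\theta,\boldsymbol\theta'}$. Its coordinates are independent given the choices in Step 2. The following events have probability tending to one:

- both words belong to $\mathcal L(\mathbf Y^n)$;
- their log-likelihoods differ by at most $n^{2/3}$;
- $\sum_i\Phi(\mathbf Y_i)\le anL$.

The first two follow from Chebyshev's inequality, using (7) and the proof of Corollary 1. The third is immediate for $k=1$.

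For $k\ge2$ and $S_i\ge2/3+4(\log L)/L$, Proposition 2(ii) gives
$$
u(\mathbf Y_i)\ge L^{-2}\sigma^{1-S_i}\ge L^2\sigma^{1/3}
$$
with conditional probability $1-O(1/L)$. In every case $\Phi\le L/2$. The conditional mean of $\Phi(\mathbf Y_i)$ is thus at most $L\varphi(S_i)+O(\log L)$, except on an interval of $S_i$ having probability $o(1)$. Chebyshev's inequality and the law of large numbers give the third event.

For large $n$, these events, $\mathcal G$, and $\boldsymbol\theta\ne\boldsymbol\theta'$ hold together with probability at least $1/2$. Let $W_{(2)}(\mathbf y^n)$ be the second-largest codeword likelihood. By (21), at most $N^2$ pairs contribute to this probability at any output. Each contributing pair satisfies $\sqrt{W_{\boldsymbol\theta}W_{\boldsymbol\theta'}}\le e^{n^{2/3}}W_{(2)}$. Hence (22) yields
$$
\frac12\le\frac{\kappa_nN^2e^{n^{2/3}}}{M^2}\int W_{(2)}\le\frac{\kappa_nN^2e^{n^{2/3}}}{M}\,P_e.
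$$
The last step uses $MP_e\ge\int(\sum W_{\boldsymbol\theta}-\max W_{\boldsymbol\theta})$, which holds for every decoder. Letting $n\to\infty$ gives $E(R)\le E_*(r)+3\varepsilon$. ∎

### C. Converse at higher rates

**Proposition 5.** *For $r_x\le r<1$, one has $E(rL)\le E_*(r)+o(1)$.*

*Proof.* Fix $\varepsilon>0$. Slightly tilting and truncating the maximizer in (14) gives a regular $g$ with $h(g)\ge\psi(r)-\varepsilon$ and $\mathbb ES^\vee>r$. Take $\theta\sim\mu$, $S\sim g$ and a fair sign independently. Set $\theta'=\theta\pm\sigma^S$ and draw $\mathbf Y\sim\Pi_{\theta,\theta'}$.

Let $V_\theta$ be the density of $\mathbf Y$ given $\theta$, and $\bar V$ its marginal density. By symmetry, the divergences
$$
D=D(V_\theta\|W_\theta),\qquad I=D(V_\theta\|\bar V)=I(\theta;\mathbf Y)
$$
do not depend on $\theta$. They are finite because the densities are mixtures over a compact family of nondegenerate Gaussians.

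The difference $\delta=\pm\sigma^S$ has $\mu$-density $\pi g(S)/(L|\delta|)$. By (10), the triple $(\theta,\theta',\mathbf Y)$ has density
$$
p=(1+o(1))\frac{g(S)}{c_0\sigma L}\sqrt{W_\theta W_{\theta'}}
$$
with respect to $d\mu\,d\mu\,d\mathbf y$, uniformly on its support. The two inputs are exchangeable, and $\mathbb E\log(p/V_\theta)=I(\theta';\theta,\mathbf Y)\ge I$. Hence
$$
D+I\le\mathbb E\log(p/W_\theta)=L-\log(c_0L)-h(g)+o(1). \tag{23}
$$

Next compare the posterior of $\theta$ with the $\mu$-density $\frac12+\frac12\mathbf 1_{A(\mathbf y)}/\mu(A(\mathbf y))$, omitting the second term if $\mu(A(\mathbf y))=0$. Nonnegativity of divergence gives
$$
I\ge\mathbb E\left[\mathbf 1\{\theta\in A(\mathbf Y)\}\log\frac1{\mu(A(\mathbf Y))}\right]-\log2. \tag{24}
$$
By Proposition 2, with probability $1-O(1/L)$ we have $\theta\in A(\mathbf Y)$ and $\mu(A(\mathbf Y))\le CL^3\sigma^{S^\vee}$. Thus $I\ge(\mathbb ES^\vee-o(1))L>R$.

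We now use the straight-line principle of [4], in the form
$$
E(R)+R\le\max\{D+I,\ E(R_1)+R_1\},\qquad0<R_1<R<I. \tag{25}
$$
We include its proof because our alphabets are continuous.

Choose $\alpha\in(0,1)$ and $\eta>0$ with $\alpha I+(1-\alpha)R_1+\eta<R$. Put $n_1=\lfloor\alpha n\rfloor$, $n_2=n-n_1$ and $M_2=\lceil e^{n_2R_1}\rceil$. For each word of a rate-$R$ code, let $T_{\boldsymbol\theta}$ consist of the outputs of the first $n_1$ uses for which
$$
|\log(V_{\boldsymbol\theta}/W_{\boldsymbol\theta})-n_1D|\le\eta n,\qquad|\log(V_{\boldsymbol\theta}/\bar V^{n_1})-n_1I|\le\eta n.
$$
Symmetry and the law of large numbers give $V_{\boldsymbol\theta}(T_{\boldsymbol\theta})\ge1/2$ for all words when $n$ is large. Hence $\bar V^{n_1}(T_{\boldsymbol\theta})\ge\frac12e^{-n_1I-\eta n}$.

If an initial output lies in $m$ of these sets, divide the corresponding messages into groups of $M_2$, discarding the remainder. Their conditional error probabilities sum to at least $(m-M_2)P^*(n_2,M_2)$. Integrating over the initial output gives
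$$
MP_e\ge e^{n_1(I-D)-2\eta n}\left(\tfrac12Me^{-n_1I-\eta n}-M_2\right)P^*(n_2,M_2).
$$
The subtracted term is negligible. Letting $n\to\infty$ and then $\eta\to0$ gives $E(R)\le\alpha D+(1-\alpha)E(R_1)$. Letting $\alpha I+(1-\alpha)R_1$ increase to $R$ proves (25).

Finally, choose $r_1<r_x$ with $\psi(r_1)\ge\log(1-\tau)-\varepsilon\ge\psi(r)-\varepsilon$. Apply (25) with $R_1=r_1L$. By (23) and Proposition 4, $E(R)\le E_*(r)+\varepsilon+o(1)$. ∎

**Remark 1 (Capacity and sphere packing).** Theorem 1 shows that capacity is at least $(1-o(1))L$. Since $D(W_\theta\|W_{\theta+\delta})=O(1)$ for $|\delta|\le\sigma$, quantizing the input bounds it above by $L+O(1)$.

For $r<1/2$, the sphere-packing exponent is not even $O(L)$. Indeed, a uniform-input test channel with average divergence $O(L)$ from $W$ has $\mathbb E\Lambda_\theta=O(L)$, so $\theta\in A(\mathbf Y)$ with probability $1-O(1/L)$. Because $\mu(A(\mathbf y))\le CL\sqrt\sigma$, inequality (24) forces its mutual information to be at least $(1/2-o(1))L$.

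### D. Rates below one third of capacity

For $k\ge2$ and $r<1/3$, the sixth-order term in (8) dominates. Let $\mathcal D_n$ be the supremal density of a packing of $\mathbb R^n$ by translates of the $\ell_6$ ball, and put
$$
\vartheta=\limsup_{n\to\infty}\mathcal D_n^{1/n}.
$$
Saturated packings give $1/2\le\vartheta\le1$; see [11], [12] for sharper bounds.

**Theorem 2 (Reduction to $\ell_6$ packing).** *Fix $k\ge2$, $\beta\in(0,1)$ and $r\in(0,1/3)$. As $\sigma\to0$,*
$$
E(rL)=(1+o(1))\,\frac{b_k}{6e}\left(\frac{2\pi\vartheta}{\Gamma(7/6)}\right)^6\sigma^{6r-2}. \tag{26}
$$

*Proof.* Call a subset of $\mathbb R^n$ or $\mathbb T^n$ *$\Delta$-separated* if distinct points satisfy $\sum_i\delta_i^6\ge n\Delta$. The $n$th root of the volume of an $\ell_6$ ball of radius $(n\Delta)^{1/6}/2$ tends to $\Gamma(7/6)(6e\Delta)^{1/6}$. Define $\Delta_*$ by
$$
\Gamma(7/6)(6e\Delta_*)^{1/6}=2\pi\vartheta\sigma^r.
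$$
If $\varrho_n(\Delta)$ is the supremal number of points per unit volume in a $\Delta$-separated subset of $\mathbb R^n$, then
$$
\limsup_{n\to\infty}\varrho_n(\Delta)^{1/n}=(\Delta_*/\Delta)^{1/6}\,e^R/2\pi. \tag{27}
$$
We must show that $E(R)\sim b_k\Delta_*/\sigma^2$.

*Replicating a small cube.* Put $a=\sigma^{r/2}$ and fix $K\ge2$. In either space, let
$$
\mathcal U=\Big\{\mathbf z:\sum_i\operatorname{dist}(z_i,[0,a])^6\le Kn\Delta_*\Big\}.
$$
On $\mathcal U$, the distances sum to at most $Cn\sigma^r$. Integrating $\exp(-\sigma^{-3r/4}\sum_i\operatorname{dist}(z_i,[0,a]))$ gives
$$
\operatorname{vol}\mathcal U\le v_0:=e^{Cn\sigma^{r/4}}(a+2\sigma^{3r/4})^n=\big((1+o(1))a\big)^n.
$$
Given a finite set $\mathcal P\subset[0,a]^n$, place a copy at each point of a Poisson process of intensity $1/v_0$. As in Matérn thinning, delete a point of a copy if it lies in $\mathbf z+\mathcal U$ for another Poisson point $\mathbf z$. Each point survives with probability at least $1/e$. Thus some realization has (upper) density at least $|\mathcal P|/(ev_0)$, and survivors from different copies are $K\Delta_*$-separated.

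*Achievability.* Fix $\varepsilon\in(0,1)$. By (27) and averaging over translates, for infinitely many $n$ the cube contains a $(1-\varepsilon)\Delta_*$-separated set of at least $((1+\varepsilon/7)ae^R/2\pi)^n$ points. Replicating it on $\mathbb T^n$ gives at least $\lceil e^{nR}\rceil$ words.

Use the expansion in (8) within each copy. Between copies, use the lower bound in (8), with $K$ sufficiently large. Every pair then satisfies
$$
-\log B\ge n(1-\varepsilon-o(1))\,b_k\Delta_*/\sigma^2.
$$
The union bound gives $P_e\le M\max B$. Since $R=o(\Delta_*/\sigma^2)$, the required lower bound on $E(R)$ follows.

*Converse.* Suppose that $E(R)>(1+2\varepsilon)b_k\Delta_*/\sigma^2$. Take codes attaining (5) and apply Corollary 1. Some translate of the cube contains at least $\frac12(ae^R/2\pi)^n$ words of each subcode. For $|\delta|\le a$, (8) and (9) give
$$
-\log B(\delta)\le(1+o(1))\,b_k\delta^6/\sigma^2+L+C.
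$$
By (12), these words are $(1+\varepsilon)\Delta_*$-separated for large $n$. Replicating them in $\mathbb R^n$ gives
$$
\limsup_{n\to\infty}\varrho_n((1+\varepsilon)\Delta_*)^{1/n}\ge(1-o(1))\,e^R/2\pi,
$$
which contradicts (27). ∎

**Remark 2 (Comparison links).** Fix $0<r<1$. Among the better half of the words of a long rate-$rL$ code, the pigeonhole principle finds two with $|\delta_i|\le C\sigma^r$ for all $i$. Their coordinate chords are almost tangent, so the noise variance along the block chord is at least $\beta/2$. As in [1, Prop. 1], their Euclidean pairwise error is at least $Q(C\sqrt n\,\sigma^r)$, where $Q$ is the Gaussian tail. The Euclidean exponent is therefore $O(\sigma^{2r})$.

Without artificial noise, the same pair bounds the exponent by $O(\sigma^{2r-2})$. In that case $\int B^{1/\rho}d\mu\le C\sigma\sqrt\rho$, so (16) attains this order with $\rho=c\sigma^{2r-2}$.

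## V. Conclusion

With tangent noise, capacity still grows as $\log(1/\sigma)$, but no constellation on the curve and no outer code recovers the reliability of the unperturbed link. For fixed $k\ge2$ and $\beta\in(0,1)$, the optimal exponent changes order at one third of capacity. Below that fraction it is polynomial in $1/\sigma$, and finding its leading constant is equivalent to finding the exponential rate of $\ell_6$ packing density. Above it the exponent is logarithmic, and Gallager's bounds are tight up to $o(1)$.

The analysis does not cover the transition window around $r=1/3$ or a growing number of harmonics. The exact reliability function below the critical rate at a fixed noise level also remains open.
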